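# A Sharp Computational Threshold for Privately Answering Cut Queries with Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a polynomial-time differentially private algorithm can release all cuts of a hypergraph. Namely, each record is a hyperedge of size at most $K$ on $N$ vertices, and every cut must be preserved up to a factor $1\pm\zeta$ and an additive error. The PREM mechanism of Ghazi et al. attains additive error $\tilde O(N)$ in exponential time, and for graphs this error was recently attained in polynomial time.

We show that this efficiency does not extend to hypergraphs. Under the noisy XOR (sparse LPN) assumption, for every even $K\ge4$ and every constant $0<\zeta<1/(2^{K-1}-1)$, the optimal additive error of polynomial-time synthetic data is $N^{K/2\pm o(1)}$. For $K=4$ the error jumps from $\tilde O(N)$ to $N^{2-o(1)}$ as $\zeta$ drops below $1/7$. The location of this jump does not depend on the output format: below $1/7$, every efficiently evaluable summary has additive error at least $N^{5/4-o(1)}$.

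## 1 Introduction

Differential privacy (DP) [DMNS06] allows a curator to release approximate answers to exponentially many counting queries. Ghazi, Guzmán, Kamath, Knop, Kumar, Manurangsi and Sachdeva [GGK+25] showed that a small multiplicative slack makes these answers much more accurate. For any family $\mathcal F$ of queries on a domain $\mathcal X$, their mechanism PREM outputs synthetic data that preserves each count up to a factor $1\pm\zeta$. Its additive error is $\sqrt{\log|\mathcal X|}\log|\mathcal F|/(\varepsilon\zeta)$, up to logarithmic factors. Its running time is polynomial in $|\mathcal X|$ and $|\mathcal F|$. They asked whether specific families admit faster algorithms, and named cut queries as an example.

Formally, let each of $n$ records be a set of at most $K$ vertices out of $N$, such as the participants in a conversation or the items in a purchase. The cut query for $S\subseteq[N]$ counts the records that meet both $S$ and its complement. For constant $K$ the domain has polynomial size, but there are $2^N$ queries. PREM therefore has additive error $\tilde O(N)$ and exponential running time.

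For graphs, a long line of work culminated in a polynomial-time algorithm with additive error $\tilde O(N)$ [EKK+26]. That algorithm also handles $K=3$, because a triple has the same cuts as a triangle with edge weights $1/2$. It is natural to hope that the guarantee of PREM can be made efficient for every constant $K$.

| Reference | Edge size | Relative error | Additive error | Time | Release |
|---|---|---|---|---|---|
| [GGK+25] | any $K$ | any $\zeta>0$ | $\tilde O(N)$ | exponential | synthetic data |
| [EKK+26] | $K\le3$ | any $\zeta>0$ | $\tilde O(N)$ | polynomial | synthetic data |
| Theorem 4.2(a) | even $K$ | any $\zeta>0$ | $\tilde O(N^{K/2})$ | polynomial | synthetic data |
| Theorem 4.2(b) | even $K\ge4$ | $\zeta>\zeta_K$ | $\tilde O(N^{K/2-1})$ | polynomial | synthetic data, signed if $K\ge6$ |
| Theorem 3.1 | even $K\ge4$ | $\zeta<\zeta_K$ | at least $N^{K/2-o(1)}$ | polynomial | synthetic data, even if signed |
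| Theorem 3.3 | even $K\ge4$ | $\zeta<\zeta_K$ | at least $N^{(K+1)/4-o(1)}$ | polynomial | any summary |

**Table 1.** Bounds for constant $K,\zeta,\varepsilon$, where $\zeta_K=1/(2^{K-1}-1)$. The last two rows use Assumption 2.2.

**Our Contributions.** We show that this hope fails from $K=4$ on, and we measure by how much. Our lower bounds assume that sparse noisy linear equations are pseudorandom below the usual $m^{k/2}$ threshold (Assumption 2.2).

In Section 3.1 we prove that efficient synthetic data needs additive error $N^{K/2-o(1)}$ when $\zeta<\zeta_K$. The main tool is a stability lemma for private algorithms with short outputs. It loses only a polylogarithmic factor in the number of samples, which is why the exponent is exact.

In Section 3.2 we drop all restrictions on the output. The curator may publish any string from which cut values can be estimated in polynomial time, and each estimate only has to be correct with probability $2/3$. The additive error must still be $N^{(K+1)/4-o(1)}$. In particular, no fixed polynomial in $N$ suffices for all constants $K$ and $\zeta$.

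In Section 4 we give algorithms that match the first bound, by short reductions to [EKK+26]. Both the exponent $K/2$ and the threshold $\zeta_K$ in Theorem 3.1 are optimal. For $K=4$ this yields a phase transition. Nearly linear additive error is achievable in polynomial time when $\zeta>1/7$, and it is not achievable in any output format when $\zeta<1/7$. Without a time bound there is no such transition.

**Related Work.** Private cut release was introduced in [GRU12, BBDS12], and the purely additive version was studied further in [EKKL20]. With relative error, the additive error of efficient algorithms for graphs fell from about $N^{3/2}$ to $N^{5/4+o(1)}$ [ACD+25], to $N^{13/12+o(1)}$ for unweighted graphs [FLP+26], and then to $\tilde O(N)$ [EKK+26]. See also [LM26].

The classical hardness results for synthetic data use digital signatures. They apply to query families built from a signature scheme [DNR+09], or to marginals over an exponentially large domain [UV20]. Other recent work on the hardness of private release includes [GGK+26, WR26].

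For arbitrary summaries, the classical route is traitor tracing [DNR+09, Ull13]. The closest results are those of Kowalczyk, Malkin, Ullman and Zhandry [KMUZ16], who obtain a polynomial-size domain from indistinguishability obfuscation, and of Kowalczyk, Malkin, Ullman and Wichs [KMUW18], who use one-way functions and a superpolynomial domain. In both, the queries run the decryption algorithm of a cryptosystem. Here the domain has polynomial size and the queries are ordinary cuts.

Several ingredients of our proofs come from earlier work.

- Encoding parity constraints as hyperedges to be cut goes back to Håstad's work on set splitting [Hås01].
- Random constraint satisfaction has been used to separate efficient from inefficient sample complexity in learning [DLS13, BM16].
- Lemma 3.2 is a form of perfect generalization [CLN+16]. General conversions from privacy to this kind of stability incur a quadratic loss in the sample size [BGH+23].
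- The instance in Section 3.2 is a weak hash proof system [CS02], built as in Hazay, López-Alt, Wee and Wichs [HLWW13]. Its analysis draws on fingerprinting arguments [BUV14] and on lower bounds for stateless mechanisms [DNV12].

## 2 Preliminaries

Throughout, $K$ and $\zeta\in[0,1)$ are constants. The domain is $\mathcal X=[N]^K$. We read a tuple as the hyperedge formed by its entries, so repeated entries give smaller hyperedges.

For $S\subseteq[N]$, let $f_S(x)=1$ if some but not all entries of $x$ lie in $S$, and let $f_S(x)=0$ otherwise. For a dataset $D\in\mathcal X^n$ and a weight vector $\hat h\in\mathbb R^{\mathcal X}$, write
$$f_S(D)=\sum_{x\in D}f_S(x),\qquad f_S(\hat h)=\sum_{x\in\mathcal X}\hat h_xf_S(x).$$
Constant tuples are never cut, and we always give them weight zero in $\hat h$.

**Differential Privacy.** Two datasets are adjacent if they differ in one record.

**Definition 2.1.** A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(D)\in E]\le e^\varepsilon\Pr[M(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$.

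Integrating over level sets gives the same inequality for the expectation of any $[0,1]$-valued function of the output.

**Accuracy and Output Formats.** A number $\hat e$ is a $(\zeta,\alpha)$-accurate estimate of $f_S(D)$ if $|\hat e-f_S(D)|\le\zeta f_S(D)+\alpha$. We consider three formats, each more general than the previous one.

- A *synthetic data generator* outputs $\hat h\in\mathbb R_{\ge0}^{\mathcal X}$. It is $(\zeta,\alpha)$-accurate if, on every dataset, with probability at least $2/3$ all the estimates $f_S(\hat h)$ are $(\zeta,\alpha)$-accurate. On this event $\|\hat h\|_1\le4(n+\alpha)$, since a random $S$ cuts each nonconstant tuple with probability at least $1/2$.
- A *signed generator* may also output negative weights. For it, we make the bound $\|\hat h\|_1=O(n+\alpha)$ part of the success event.
- A *summary mechanism* outputs an arbitrary string $o$ and comes with an evaluator $\mathrm{Eval}(o,S)$. It is $(\zeta,\alpha)$-accurate if, for every dataset and every fixed $S$, the evaluator returns a $(\zeta,\alpha)$-accurate estimate with probability at least $2/3$.

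A mechanism is *efficient* if it and its evaluator are randomized circuits of size $\mathrm{poly}(N,n)$.

**Noisy XOR.** Let $V_1,\dots,V_k$ be disjoint sets of variables. An *equation* is a pair $(u,y)$, where $u=(u[1],\dots,u[k])\in V_1\times\dots\times V_k$ and $y\in\{\pm1\}$. For an assignment $s$ of signs to the variables, let $\chi_s(u)=\prod_l s(u[l])$. The assignment *satisfies* $(u,y)$ if $\chi_s(u)=y$, and *violates* it otherwise.

Suppose each $V_l$ has size $m$, and let $H=(u_1,\dots,u_L)$ be a list of tuples. We write $\mathrm{XOR}(H)$ for the distribution of $(\chi_s(u_i)e_i)_{i\le L}$. Here $s$ is uniform, and each $e_i\in\{\pm1\}$ independently equals $-1$ with probability $1/\log^2m$.

**Assumption 2.2 (Noisy XOR).** For every $k\ge3$ and $\gamma\in(0,1/2)$, there is a sequence of lists $H_m$ of length at least $m^{k/2-\gamma}$ such that every polynomial-size circuit family distinguishes $\mathrm{XOR}(H_m)$ from uniform signs with advantage $m^{-\omega(1)}$.

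This is the sparse LPN assumption [Fei02, Ale03, ABW10, AK19, DIJL23]. The usual conjecture is that a random list works with probability $1-o(1)$, whereas we only need one list to exist. The exponent $k/2$ is supported by sum-of-squares lower bounds [KMOW17]. Any prefix of a hard list is also hard. For $K=4$ we use only $k=4$ and $k=5$.

**Encoding Equations as Records.** Take $k=K$, and create two vertices $(x,+1)$ and $(x,-1)$ for every variable $x$. The random record $\mathrm{enc}(u,y)$ is
$$\big((u[1],b_1),\dots,(u[K],b_K)\big),$$
where $b\in\{\pm1\}^K$ is uniform subject to $\prod_lb_l=y$. An assignment $s$ defines the cut $S(s)=\{(x,s(x)):x\text{ is a variable}\}$.

**Lemma 2.3.** Let $K\ge4$ be even and $\zeta<\zeta_K:=1/(2^{K-1}-1)$. There are constants $\theta,\tau\in(0,1)$ with the following property. Fix $n$ equations and an assignment $s$, and let $D$ consist of independent encodings of the equations. With probability $1-e^{-\Omega(n)}$, every $(\zeta,\theta n)$-accurate estimate $\hat e$ of $f_{S(s)}(D)$ obeys:

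- $\hat e\le(\tau-\theta)n$, if $s$ satisfies at least $(1-\theta)n$ equations;
- $\hat e\ge(\tau+\theta)n$, if $s$ violates at least $(1-\theta)n$ equations.

*Proof.* The signs $b_ls(u[l])$ indicate which entries of $\mathrm{enc}(u,y)$ lie in $S(s)$. They are uniform subject to having product $y\chi_s(u)$. Since $K$ is even, both constant sign vectors have product $+1$. Hence a violated equation is always cut, and a satisfied one is cut with probability $1-\lambda$, where $\lambda=2^{2-K}$.

In the first case, Hoeffding's inequality gives $f_{S(s)}(D)\le(1-\lambda+2\theta)n$ with the stated probability. In the second case, $f_{S(s)}(D)\ge(1-\theta)n$. The condition $\zeta<\zeta_K$ is equivalent to $(1+\zeta)(1-\lambda)<1-\zeta$. Let $\tau$ be the midpoint of these two numbers, and take $\theta$ small enough. ∎

From now on, $\theta$ and $\tau$ denote these constants.

## 3 Lower Bounds for Cut Queries with Relative Accuracy

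We first treat synthetic data and then turn to arbitrary summaries.

### 3.1 Synthetic Data

**Theorem 3.1.** Suppose Assumption 2.2 holds. Let $K\ge4$ be even, $\zeta<\zeta_K$, $\gamma\in(0,1/2)$, and $n=\lceil N^{K/2-\gamma}\rceil$. Every efficient $(1,o(1/n))$-DP generator, signed or not, fails to be $(\zeta,\theta n)$-accurate for all sufficiently large $N$.

**Proof Intuition.** Run the generator on a planted system of equations, and again on the same system with every right-hand side negated. The two outputs disagree on the planted cut. We cannot find that cut, but we do not have to. A constant number of hyperedges sampled from the output already reveals the disagreement to someone who knows the cut, so the two samples are statistically far apart. They take only polynomially many values, so their distance can be estimated efficiently.

It remains to ensure that the two samples are statistically close when the right-hand sides are random. This fails for a generator that copies its input. We show that it holds for a private generator, once the input is subsampled at a polylogarithmically small rate.

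#### 3.1.1 Short Private Outputs Are Stable

A *pool* is an array $Z=(Z_{ij})_{i\le n,\,j\le C}$ of records. Given a mechanism $W:\mathcal X^n\to\mathcal W$, let $P_Z$ be the distribution of $W(Z_{1J_1},\dots,Z_{nJ_n})$, where the $J_i\in[C]$ are independent and uniform.

**Lemma 3.2.** Let $W$ be $(1,\delta)$-DP with finite range $\mathcal W$, and let $C\ge2$. Let $Z$ be a random pool with independent entries. Let $Z'$ have the same distribution as $Z$, with arbitrary dependence between the two. Then
$$\mathbb E\,d_{\mathrm{TV}}(P_Z,P_{Z'})^2\le\frac{192\ln|\mathcal W|}{C}+16n\delta .$$

*Proof.* Fix a pool and write $P=P_Z$. Let $P_{ij}$ be the output distribution conditioned on $J_i=j$. The indices $J_i$ are independent, so
$$\sum_{i}\frac1C\sum_j\mathrm{KL}(P_{ij}\|P)=\sum_iI(W;J_i)\le I(W;J)\le\ln|\mathcal W|.\tag{1}$$
Let $Q_{ij}=\frac1{C-1}\sum_{j'\ne j}P_{ij'}$. This distribution does not depend on $Z_{ij}$, and
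$$P-Q_{ij}=\frac{P_{ij}-P}{C-1}.$$

We bound $\|\sqrt P-\sqrt{Q_{ij}}\|_2^2$ by splitting the range. Let $B=\{w:P_{ij}(w)>2eP(w)\}$. Privacy gives $P_{ij}(B)\le eP_{ij'}(B)+\delta$ for every $j'$. Averaging over $j'$,
$$P_{ij}(B)\le eP(B)+\delta\le\tfrac12P_{ij}(B)+\delta,$$
so $P_{ij}(B)\le2\delta$. At points of $B$ we use
$$(\sqrt P-\sqrt{Q_{ij}})^2\le|P-Q_{ij}|\le \frac{P_{ij}}{C-1}.$$
At points outside $B$ where $P>0$, we use
$$(\sqrt P-\sqrt{Q_{ij}})^2\le\frac{(P_{ij}-P)^2}{(C-1)^2P}\le\frac{(1+\sqrt{2e})^2}{(C-1)^2}\,(\sqrt{P_{ij}}-\sqrt P)^2 .$$
Where $P=0$, all three distributions vanish. Since $(1+\sqrt{2e})^2\le12$ and $\|\sqrt{P_{ij}}-\sqrt P\|_2^2\le\mathrm{KL}(P_{ij}\|P)$, inequality (1) yields
$$\sum_{i,j}\|\sqrt P-\sqrt{Q_{ij}}\|_2^2\le\frac{12C\ln|\mathcal W|}{(C-1)^2}+\frac{2nC\delta}{C-1}\le\frac{48\ln|\mathcal W|}{C}+4n\delta=:V.$$

This holds for every pool. Now let $Z$ be random and put $\mu=\mathbb E\sqrt{P_Z}$. Because $Q_{ij}$ does not depend on $Z_{ij}$, the Efron–Stein inequality, applied to each coordinate $w$, gives $\mathbb E\|\sqrt{P_Z}-\mu\|_2^2\le V$. The same bound holds for $Z'$. Therefore
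$$\mathbb E\,d_{\mathrm{TV}}(P_Z,P_{Z'})^2\le\mathbb E\|\sqrt{P_Z}-\sqrt{P_{Z'}}\|_2^2\le4V.\qquad∎$$

#### 3.1.2 The Distinguisher and Proof of Theorem 3.1

*Proof of Theorem 3.1.* Suppose an efficient private generator is $(\zeta,\theta n)$-accurate for infinitely many $N$. On its success event, $\|\hat h\|_1\le cn$ for a constant $c$.

We first shorten its output. Let $T=\lceil100c^2/\theta^2\rceil$. The mechanism $W$ runs the generator and then draws $T$ independent symbols. Each symbol equals $(x,\operatorname{sign}\hat h_x)$ with probability $|\hat h_x|/(cn)$, and equals $\bot$ with the remaining probability. If $\|\hat h\|_1>cn$, all symbols are $\bot$. By post-processing, $W$ is $(1,o(1/n))$-DP. Its range has size $(2N^K+1)^T=\mathrm{poly}(N)$.

For a cut $S$, let $e_S(W)$ be $cn/T$ times the signed number of sampled tuples that $S$ cuts. When $\|\hat h\|_1\le cn$, this is an unbiased estimate of $f_S(\hat h)$ with variance at most $c^2n^2/T$. By Chebyshev's inequality,
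$$\Pr\big[\,|e_S(W)-f_S(\hat h)|<\theta n\ \big|\ \hat h\,\big]\ge0.99.\tag{2}$$

Let $m=\lfloor N/(2K)\rfloor$ and $C=\lceil\log^2N\rceil$. For large $N$ we have $nC\le m^{K/2-\gamma/2}$. Assumption 2.2 with $k=K$ therefore provides a hard list $H=(u_{ij})_{i\le n,\,j\le C}$. Encoding its equations uses $2Km\le N$ vertices.

> **Algorithm 1: Distinguisher**
>
> **Input:** signs $(y_{ij})_{i\le n,\,j\le C}$.
>
> 1. Form the pools $Z^+_{ij}=\mathrm{enc}(u_{ij},y_{ij})$ and $Z^-_{ij}=\mathrm{enc}(u_{ij},-y_{ij})$.
> 2. Estimate $d_{\mathrm{TV}}(P_{Z^+},P_{Z^-})$ within $0.01$ by sampling from both distributions.
> 3. Accept if the estimate is at least $0.15$.

The range of $W$ has polynomial size, so polynomially many samples make step 2 succeed with probability $1-o(1)$.

**Uniform signs.** The two pools have the same distribution, and each has independent entries. Lemma 3.2 bounds their expected squared distance by $O(1/\log N)+o(1)$. The algorithm accepts with probability $o(1)$.

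**Signs from $\mathrm{XOR}(H)$.** Let $s$ be the secret and $S=S(s)$. With probability $1-o(1)$ over the noise and the indices $J$, the assignment $s$ satisfies at least $(1-\theta)n$ of the selected equations of $Z^+$. By Lemma 2.3 and Markov's inequality, a $1-o(1)$ fraction of pools $Z^+$ have the following property: with probability $1-o(1)$ over $J$, every accurate estimate of the cut $S$ is at most $(\tau-\theta)n$. For such a pool, accuracy and (2) give
$$P_{Z^+}\big[e_S(W)<\tau n\big]\ge\tfrac23\cdot0.99-o(1)\ge0.65 .$$
In $Z^-$ these equations are violated, and the same argument shows that this event has probability at most $0.35$ under $P_{Z^-}$. The distance is therefore at least $0.3$, and the algorithm accepts with probability $1-o(1)$.

The distinguisher has advantage $1-o(1)$ for infinitely many $m$, contradicting Assumption 2.2. ∎

### 3.2 Arbitrary Summaries

An arbitrary summary has no hyperedges to sample, so a different argument is needed.

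**Theorem 3.3.** Suppose Assumption 2.2 holds. Let $K\ge4$ be even, $\zeta<\zeta_K$, $\gamma\in(0,1/4)$, and $n=\lceil N^{(K+1)/4-\gamma}\rceil$. Every efficient $(1,o(1/n))$-DP summary mechanism fails to be $(\zeta,\theta n)$-accurate for all sufficiently large $N$.

**Proof Intuition.** We attach a pseudorandom $r$-bit tag to each equation. There will be $2^r$ assignments that agree, up to noise, on every correctly tagged equation. On an equation with a random tag, their values are pairwise independent.

Accuracy forces the answer for a planted cut to respond to individual records. The evaluator is shown only one of the $2^r$ cuts, and one cut is not enough to check a tag. So the answer must also respond to a record with a random tag.

Such a record can move the vector of all answers in many orthogonal directions. Privacy requires this vector to have a noticeable component in most of these directions even when the record is absent. If there are many more than $n^2$ directions, this contradicts Bessel's inequality.

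The tags supply $2^r$ directions. We gain another factor of about $N$ by giving groups of records independent signs. This second factor makes the bound superlinear at $K=4$.

#### 3.2.1 The Hard Instance

Let $m$ be the largest power of two with $2(K+1)m^2\le N$, and let $r=(K-1)\log_2m$. For large $N$,
$$m^2\le n\le m^{(K+1)/2-\gamma}.$$
Assumption 2.2 with $k=K+1$ provides a hard list $H=(u_1,\dots,u_n)$. For $z\in\{\pm1\}^r$ and $v\in\{0,1\}^r$, write $z^v=\prod_jz_j^{v_j}$.

**Variables.** Partition $[n]$ according to the pair $(u_i[1],u_i[2])$. Split each part into as few *groups* of size at most $\lceil n/m^2\rceil$ as possible. There are at most $2m^2$ groups. Write $a(i)$ for the group of $i$ and $n_a$ for the size of group $a$. Then
$$\sum_an_a^2\le2n^2/m^2.\tag{3}$$

Split a tag $z\in\{\pm1\}^r$ into $K-1$ blocks $z^{(3)},\dots,z^{(K+1)}$ of $\log_2m$ bits each. Define the $K$-tuple
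$$U(i,z)=\big(a(i),\ (u_i[3],z^{(3)}),\ \dots,\ (u_i[K+1],z^{(K+1)})\big).$$
We treat the possible entries of these tuples as new variables. There are at most $(K+1)m^2$ of them, so encoding equations over them uses at most $N$ vertices.

**Datasets.** For each $j\in[r]$ and $b\in\{0,1\}$, draw an independent sample $y^{j,b}\sim\mathrm{XOR}(H)$, with secret $s^{j,b}$. Given signs $t\in\{\pm1\}^n$, define the tag and right-hand side of equation $i$ by
$$z_i=\big(y_i^{j,0}y_i^{j,1}\big)_{j\le r},\qquad Y_i=t_i\prod_jy_i^{j,0}.$$
Record $i$ of the dataset $D$ is $\mathrm{enc}(U(i,z_i),Y_i)$. For every $v\in\{0,1\}^r$ we have the identity
$$Y_i=t_i\,z_i^v\prod_jy_i^{j,v_j}.\tag{4}$$

**Queries.** Let $v\in\{0,1\}^r$, and let $\sigma$ give a sign $\sigma_a$ to each group. Put $s=\prod_js^{j,v_j}$, multiplying pointwise. Define an assignment $\varphi_{v,\sigma}$ to the new variables as follows.

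- A group $a$ whose tuples begin with $x,x'$ receives the sign $\sigma_as(x)s(x')$.
- A variable $(x,z^{(l)})$ receives $s(x)$ times the product of $z_j^{v_j}$ over the positions $j$ in block $l$.

For every $i$ and $z$, this gives
$$\chi_{\varphi_{v,\sigma}}(U(i,z))=\sigma_{a(i)}\,z^v\prod_j\chi_{s^{j,v_j}}(u_i).$$
Combining this with (4),
$$Y_i\,\chi_{\varphi_{v,\sigma}}(U(i,z_i))=\sigma_{a(i)}t_i\tag{5}$$
unless one of the $r$ relevant noise bits equals $-1$. That exception has probability at most $r/\log^2m=o(1)$.

#### 3.2.2 Three Claims and Proof of Theorem 3.3

Suppose that an efficient $(1,\delta)$-DP mechanism $M$, with $\delta=o(1/n)$, is $(\zeta,\theta n)$-accurate for infinitely many $N$. We consider only these $N$. Define
$$F(t,\sigma)=\Pr\big[\mathrm{Eval}(M(D),S(\varphi_{v,\sigma}))<\tau n\big].$$
The probability is over a uniform $v$, the $2r$ samples, the encodings, and the coins of both algorithms. For any function $g$ of $t$, let $\partial_ig$ be its value at $t_i=+1$ minus its value at $t_i=-1$.

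We use a family of distributions on $(t,\sigma)$, indexed by $\rho\in[-1,1]$. Let $\nu=\theta/200$. Independently for each group $a$, draw a uniform sign $\sigma_a$ and then choose a bias $p_a$:

- with probability $\nu$, declare $a$ *free* and draw $p_a$ uniformly from $[-1,1]$;
- with probability $(1-\nu)(1+\rho)/2$, set $p_a=\sigma_a$;
- with probability $(1-\nu)(1-\rho)/2$, set $p_a=-\sigma_a$.

Finally, draw the signs $t_i$ independently with means $p_{a(i)}$. Let $\xi_i=\sigma_{a(i)}$ if $a(i)$ is free, and $\xi_i=0$ otherwise.

The first claim uses only accuracy.

**Claim 3.4.** For some $\rho$, we have $\sum_i\mathbb E_\rho[\xi_i\,\partial_iF]\ge0.3\nu$.

*Proof.* Let $G(\rho)=\mathbb E_\rho F$, which is a polynomial in $\rho$. At $\rho=1$, identity (5) shows that $\varphi_{v,\sigma}$ satisfies equation $i$ unless its group is free or noise intervenes. The expected fraction of exceptions is at most $\nu+o(1)$. By Markov's inequality, the fraction is at most $\theta$ with probability at least $0.99$. Lemma 2.3 and accuracy then give $G(1)\ge0.65$.

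At $\rho=-1$ these equations are violated instead, so $G(-1)\le0.35$. Hence $G'(\rho)\ge0.15$ for some $\rho$.

To compute the derivative, let $g_a(b,p)=\mathbb E_\rho[F\mid\sigma_a=b,\ p_a=p]$. Differentiating the distribution of one group at a time gives
$$G'(\rho)=\frac{1-\nu}2\sum_a\mathbb E_b\big[b\,\big(g_a(b,1)-g_a(b,-1)\big)\big],$$
where $b$ is a uniform sign. Each $t_i$ in group $a$ equals $+1$ with probability $(1+p)/2$, so
$$\frac{\partial g_a}{\partial p}(b,p)=\frac12\sum_{i:\,a(i)=a}\mathbb E_\rho[\partial_iF\mid\sigma_a=b,\ p_a=p].$$
Integrate this over $p\in[-1,1]$. A uniform $b$ and an independent uniform $p$ are exactly the distribution of $(\sigma_a,p_a)$ for a free group. Thus
$$G'(\rho)=\frac{1-\nu}2\sum_i\mathbb E_\rho\big[\sigma_{a(i)}\partial_iF\ \big|\ a(i)\text{ is free}\big]=\frac{1-\nu}{2\nu}\sum_i\mathbb E_\rho[\xi_i\,\partial_iF],$$
and the claim follows. ∎

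Next we randomize one tag. Define $F_i(t,\sigma)$ in the same way as $F(t,\sigma)$, except that record $i$ is replaced by
$$\mathrm{enc}\big(U(i,z_i\odot\omega),\ \omega^vY_i\big).\tag{6}$$
Here $\omega\in\{\pm1\}^r$ is uniform, and $\odot$ denotes the entrywise product. The second claim uses only efficiency.

**Claim 3.5.** Uniformly over $i,t,\sigma$, we have $|F_i(t,\sigma)-F(t,\sigma)|=o(1/n)$.

*Proof.* Fix $v$, and fix the $r$ selected samples $y^{j,v_j}$ together with their secrets. These determine the query. By (4), the dataset can now be generated efficiently from the tag matrix $(z_1,\dots,z_n)$ alone.

Let $\mathcal A$ be the polynomial-size circuit that takes a tag matrix, generates the dataset using (4), runs $M$ and the evaluator, and compares the answer with $\tau n$. The experiment defining $F$ runs $\mathcal A$ on the tag matrix. The experiment defining $F_i$ runs $\mathcal A$ after multiplying row $i$ by $\omega$. Indeed, (4) then multiplies $Y_i$ by $\omega^v$, as (6) requires.

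Column $j$ of the tag matrix is a fixed sign vector times $y^{j,1-v_j}$. These $r$ unselected samples are independent draws from $\mathrm{XOR}(H)$. By Assumption 2.2 and a hybrid argument over the columns, replacing the matrix by a uniform one changes either acceptance probability by a negligible amount. This bound is uniform over everything we fixed, because the assumption is against circuits.

A uniform matrix remains uniform when row $i$ is multiplied by $\omega$. So the two probabilities differ by a negligible amount, which is $o(1/n)$. ∎

The third claim uses only privacy.

**Claim 3.6.** For every $\rho$,
$$\sum_i\mathbb E_\rho[\xi_i\,\partial_iF_i]\le2e\sqrt{\frac{2n^2}{m^{K+1}}}+2n\delta .$$

*Proof.* Condition on the set of free groups, all biases $p_a$, the vector $t$, and the signs $\sigma_a$ of the non-free groups. Condition also on all $2r$ samples and secrets, and on the unmodified dataset $D$. The vector $v$ and the signs of the free groups remain independent and uniform.

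For a summary $o$, let $A_o(v,\sigma)\in[0,1]$ be the probability that $\mathrm{Eval}(o,S(\varphi_{v,\sigma}))<\tau n$. For each free group $a$ and each $\omega\in\{\pm1\}^r$, put
$$\hat A_o(a,\omega)=\mathbb E_{v,\sigma}\big[\sigma_a\,\omega^vA_o(v,\sigma)\big].$$
The functions $(v,\sigma)\mapsto\sigma_a\omega^v$ are orthonormal. By Bessel's inequality,
$$\sum_{a\text{ free}}\sum_\omega\hat A_o(a,\omega)^2\le1\qquad\text{for every }o.\tag{7}$$

Fix $i$ in a free group. We have $\partial_iF_i=2\,\mathbb E_b\big[b\,F_i|_{t_i=b}\big]$ for a uniform sign $b$. Substitute $b'=b\,\omega^v$, which is uniform and independent of $(v,\omega)$. Record (6) becomes
$$\mathrm{enc}\Big(U(i,z_i\odot\omega),\ b'\prod_jy_i^{j,0}\Big).$$
The resulting dataset $D'$ is adjacent to $D$. It depends neither on $v$ nor on the signs of the free groups, so we may average over those first. Since $b=b'\omega^v$, the conditional contribution of $i$ is
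$$2\,\mathbb E\big[b'\hat A_{M(D')}(a(i),\omega)\big]\le2\,\mathbb E\big|\hat A_{M(D')}(a(i),\omega)\big|\le2e\,\mathbb E\big|\hat A_{M(D)}(a(i),\omega)\big|+2\delta .$$
The last step applies privacy, for each fixed $\omega$ and $D'$, to the $[0,1]$-valued function $o\mapsto|\hat A_o(a(i),\omega)|$.

The summary $M(D)$ is independent of $\omega$, and its distribution is the same for all $i$. For each fixed $o$, the Cauchy–Schwarz inequality together with (7) and (3) gives
$$\sum_{a\text{ free}}n_a\,2^{-r}\sum_\omega|\hat A_o(a,\omega)|\le\sqrt{2^{-r}\sum_an_a^2}\le\sqrt{\frac{2n^2}{m^{K+1}}}.$$
Summing the contributions and removing the conditioning proves the claim. ∎

*Proof of Theorem 3.3.* Take $\rho$ from Claim 3.4. Claim 3.5 gives
$$\sum_i\mathbb E_\rho[\xi_i\,\partial_iF_i]\ge0.3\nu-o(1).$$
Since $n\le m^{(K+1)/2-\gamma}$ and $\delta=o(1/n)$, Claim 3.6 shows that the same sum is at most $o(1)$. As $\nu$ is a positive constant, this is a contradiction. ∎

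## 4 Upper Bounds

We now show that the exponent and the threshold in Theorem 3.1 cannot be improved. We use the following result for graphs, in which adjacent inputs differ by at most $1$ in the weight of one edge.

**Theorem 4.1 ([EKK+26]).** For $\varepsilon,\delta,\beta,\zeta\in(0,1/2)$, there is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that maps a nonnegatively weighted graph on $Q$ vertices to another such graph. With probability at least $1-\beta$, it preserves all cuts up to a factor $1\pm\zeta$ and additive error
$$\frac{Q}{\varepsilon\zeta}\,\mathrm{polylog}\frac{Q}{\varepsilon\zeta\delta\beta}.$$

In the next statement, $\tilde O$ hides these logarithmic factors and constants depending on $K$.

**Theorem 4.2.** Let $K$ be even and $\varepsilon,\delta,\zeta\in(0,1/2)$.

(a) There is an efficient $(\varepsilon,\delta)$-DP synthetic data generator that is $(\zeta,\alpha)$-accurate with $\alpha=\tilde O\big(N^{K/2}/(\varepsilon\zeta)\big)$.

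(b) If $K\ge4$ and $\zeta>\zeta_K$, there is an efficient $(\varepsilon,\delta)$-DP signed generator that is $(\zeta,\alpha)$-accurate with $\alpha=\tilde O\big(N^{K/2-1}/(\varepsilon(\zeta-\zeta_K))\big)$. For $K=4$ its weights are nonnegative.

*Proof.* **(a)** Form a graph on two copies of $[N]^{K/2}$. Each record adds weight $1$ to the edge joining its first half, in the first copy, to its second half, in the second copy. Replacing a record changes two edge weights. Running Theorem 4.1 with parameters $(\varepsilon/2,\delta/4)$ is therefore $(\varepsilon,\delta)$-DP. Convert each output edge into a $K$-tuple of the same weight by concatenating its endpoints.

Given $S\subseteq[N]$, partition the graph's vertices into classes. One class contains the half-tuples entirely inside $S$, and another contains those entirely outside $S$. Every other vertex is a class by itself. The tuple of an edge is cut by $S$ exactly when its endpoints lie in different classes.

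Let $R$ be the union of a uniformly random collection of classes. Then $f_S$ equals twice the expected value of the graph cut $R$, both for the input and for the output. Averaging the guarantee of Theorem 4.1 over $R$ proves (a). The failure probability can be made any positive constant.

**(b)** For $b\in\{\pm1\}^K$ and $I\subseteq[K]$, write $b^I=\prod_{l\in I}b_l$. Let $\mathrm{NAE}_I(b)$ indicate that the coordinates in $I$ are not all equal. For nonempty $I$,
$$\mathrm{NAE}_I(b)=2^{1-|I|}\sum_{J\subseteq I,\ |J|\text{ even}}(1-b^J).\tag{8}$$
Consider the function
$$p(b)=\mathrm{NAE}_{[K]}(b)\,\big(1+\zeta_Kb^{[K]}\big).$$
It lies within a factor $1\pm\zeta_K$ of $\mathrm{NAE}_{[K]}$ at every point. Its Fourier coefficient at $[K]$ is $-2^{1-K}+\zeta_K(1-2^{1-K})=0$. It is also an even function that vanishes at the all-ones vector.

Hence $p$ is a linear combination of the functions $1-b^J$ with $|J|\in\{2,4,\dots,K-2\}$. The system (8) is triangular, so
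$$p=\sum_{I:\ |I|\in\{2,4,\dots,K-2\}}c_I\,\mathrm{NAE}_I$$
for constants $c_I$ depending only on $K$. For $K=4$ this reads $p=\frac27\sum_{|I|=2}\mathrm{NAE}_I$, since a cut that splits four positions separates either three or four pairs.

Let $c=\sum_I|c_I|$, and let $D_I$ be the projection of the dataset onto the coordinates in $I$. Apply (a) to each $D_I$ with relative error $(\zeta-\zeta_K)/c$, dividing the privacy budget and the failure probability equally among the sets $I$. Let $\alpha'$ be the largest additive error of these calls. Pad the output tuples to length $K$ by repeating an entry, call the results $\hat h_I$, and return $\hat h=\sum_Ic_I\hat h_I$.

Since $f_S(D_I)\le f_S(D)$, the success event gives, for every $S$,
$$|f_S(\hat h)-f_S(D)|\le\zeta_Kf_S(D)+\sum_I|c_I|\Big(\frac{\zeta-\zeta_K}{c}f_S(D)+\alpha'\Big)=\zeta f_S(D)+c\alpha'.$$
Every $|I|$ is at most $K-2$, so $\alpha'$ has the claimed size. Finally, $\|\hat h\|_1\le4c(n+\alpha')$. ∎

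## 5 Conclusion and Discussion

We studied whether the guarantee of PREM can be achieved in polynomial time for cut queries. Under the noisy XOR assumption, it can be achieved for every constant relative error exactly when hyperedges have size at most three. For even sizes and small relative error, the optimal additive error of efficient synthetic data is $N^{K/2\pm o(1)}$. For size four, the boundary between nearly linear and polynomially larger error is $\zeta=1/7$, whatever the output format.

Our bounds for arbitrary summaries are not tight. For $0<\zeta<\zeta_K$, the exponent lies between $(K+1)/4$ and $K/2$. The loss comes from the tags in Section 3.2, which take up almost half of the bits of each record. It is open whether some summary can be polynomially more accurate than efficient synthetic data. For $K\ge6$, we also do not know the smallest $\zeta$ that permits nearly linear additive error.

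Our methods do not settle the other example named in [GGK+25], which is $k$-way marginals for constant $k$ with arbitrary output. Both proofs hide a query in an exponentially large family, whereas a polynomial-time mechanism can examine every $k$-way marginal.
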